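# Output-Sensitive POMDP Planning Needs Nearly Linear Precision in the Horizon

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Planning in a partially observable Markov decision process (POMDP) is intractable in general [Papadimitriou and Tsitsiklis, 1987]. Practical solvers rely on the hope that a problem is easy when its value functions are simple. The witness algorithm [Littman, 1994] made a theorem of this hope. It solves a finite-horizon POMDP in time polynomial in the model, the horizon, and the number of vectors in the Q-functions.

That theorem assumes an exact model and exact arithmetic. This paper asks how much precision any algorithm needs to keep the same guarantee. For horizon $H$ and a fixed number of observations, we show that the answer is nearly linear in $H$. About $H$ bits suffice. If the learning with errors problem is hard, then $H^{1-\eta}$ bits do not suffice, for any $\eta>0$.

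### 1.1 Scenario

Take a POMDP that the witness algorithm solves quickly, and round its rewards. Every value function barely moves, so each still has an excellent approximation by a few vectors. The exact representations may become enormous, but it seems that pruning with a small tolerance should remove the extra vectors.

Littman [1994] showed that errors of this kind have little effect on the *answer*. We show that they can have a large effect on the *time* needed to find it. In our examples an exponentially small rounding error takes the problem out of polynomial time, whatever solver is used.

### 1.2 Notation

A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$, and observations $\mathcal O$. It has transition probabilities $T$, observation probabilities $O$, rewards $R[s,a]\in[0,1]$, and a discount factor $\gamma$. The optimal $t$-step value of a belief state $b$ is $V_t(b)=\max_a Q_t^a(b)$, with $V_0=0$.

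For a finite set of vectors $X$, write $X(b)=\max_{\alpha\in X}b\cdot\alpha$. One vector *dominates* another if it is at least as large in every component. The minimax theorem and Carathéodory's theorem give the following fact.

> $(*)$ If $b\cdot g\le X(b)$ for every belief state $b$, then $g$ is dominated by a convex combination of at most $|\mathcal S|+1$ vectors of $X$.

Logarithms are to base 2.

### 1.3 Objective

Call a POMDP *$N$-simple* if every $Q_t^a$ with $t\le H$ is a maximum of at most $N$ linear functions.

In the *$\ell$-bit planning problem* we are given a rational POMDP $\tilde{\mathcal M}$, a belief state $b_0$, and the numbers $H$, $N$, and $1/\epsilon$ in unary. We are promised that some $N$-simple POMDP $\mathcal M$ has the same sets and discount factor, with all entries of $T$, $O$, and $R$ within $2^{-\ell}$ of those given. We must estimate $V_H(b_0)$ for $\tilde{\mathcal M}$ to within $\epsilon$. A randomized algorithm must succeed with probability $2/3$.

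Section 2 gives an algorithm. Sections 3 through 6 prove the lower bound, which is the main result.

## 2 Value iteration on an inexact model

The algorithm builds each Q-function from partial sums over observations, as incremental pruning does [Cassandra *et al.*, 1997]. It keeps the sums small by the reweighting method of Clarkson [1993].

### 2.1 Thinning a set of vectors

**Lemma 1** *(Thinning, after Clarkson): Let $m\ge2$. Suppose some $X^*\subseteq X$ of size at most $m$ has $X^*(b)\ge X(b)-\delta$ for all $b$. A subset of size $O(m|\mathcal S|\log m)$ with the same property can be found in expected polynomial time.*

**Proof:** Let $X_b=\{\alpha\in X: b\cdot\alpha\ge X(b)-\delta\}$. Give each vector weight 1. Repeatedly draw a sample $Y$ of the stated size in proportion to the weights. Using one linear program per vector of $X$, search for a $b$ with $Y(b)<X(b)-\delta$. If there is none, return $Y$. Otherwise, if $X_b$ has less than a $1/(2m)$ fraction of the weight, double its weights.

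Each $X_b$ is cut out by a halfspace. By the net theorem [Blumer *et al.*, 1989], with probability at least $1/2$ the sample meets every halfspace that holds a $1/(2m)$ fraction of the weight. In that event the iteration either returns or doubles.

Every $X_b$ meets $X^*$. After $j$ doublings, some vector therefore has weight at least $2^{j/m}$, while the total weight is at most $|X|\exp(j/2m)$. Hence $j=O(m\log|X|)$. □

### 2.2 Bounding the error

**Theorem 1** *(Enough bits): Suppose every $Q_t^a$ with $t\le H$ is within $\Delta$ of a maximum of $N$ linear functions. Given $\Delta$ and $N$, one can find policies that are within $(12|\mathcal O|^2)^H\Delta$ of optimal at every belief state, in expected time polynomial in the input size, $H$, and $N$. In particular, $\ell$-bit planning takes polynomial time for some*

$$\ell=O\big(H\log(2|\mathcal O|)+\log(|\mathcal S|/\epsilon)\big).$$

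**Proof:** Fix $t$ and $a$, and write $Q_t^a=\sum_o F_o$, where

$$F_o(b)=\frac{b\cdot R[\cdot,a]}{|\mathcal O|}+\gamma\Pr(o|a,b)\,V_{t-1}(b')$$

and $b'$ is the updated belief. Each $F_o$ is a maximum of linear functions. For $I\subseteq\mathcal O$, let $F_I=\sum_{o\in I}F_o$.

Let $g_1,\dots,g_N$ approximate $Q_t^a$. By $(*)$, each $g_j-\Delta$ is dominated by a sum $\sum_o g_{j,o}$, where $g_{j,o}$ is a convex combination of vectors of $F_o$. If $g_j$ is best at $b$, the nonnegative numbers $F_o(b)-b\cdot g_{j,o}$ total at most $2\Delta$. So the maximum of the $N$ vectors $g_{j,I}=\sum_{o\in I}g_{j,o}$ lies between $F_I-2\Delta$ and $F_I$.

Now suppose $F_I-e\le X\le F_I$. Applying $(*)$ to each $g_{j,I}-e$ shows that Lemma 1 applies to $X$, with $m=N(|\mathcal S|+1)$ and $\delta=e+2\Delta$. The thinned set has error at most $2e+2\Delta$.

Suppose we hold policy vectors for $V_{t-1}$ with error $e_{t-1}$. They give a set for each $F_o$ with error at most $e_{t-1}$. Thin these sets and place them at the leaves of a balanced binary tree. At each internal node, form all sums of one vector from each child, and thin again. The union of the root sets over all actions represents $V_t$.

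The quantity "error plus $\Delta$" grows by a factor of at most 3 at the leaves and at most 4 at each later level. Thus $e_t+\Delta\le12|\mathcal O|^2(e_{t-1}+\Delta)$. All sets have polynomial size. Their vectors are values of policy trees, so they have polynomially many bits.

For the last statement, couple the runs of a policy in $\mathcal M$ and $\tilde{\mathcal M}$. This shows that $\Delta=H^2(|\mathcal S|+|\mathcal O|+1)2^{-\ell}$ satisfies the hypothesis. □

The error grows exponentially because each step must prune at the scale of the error it inherits. The rest of the paper shows that no polynomial-time method does much better.

## 3 Vector programs

It is convenient to describe a POMDP with one observation by the calculation that value iteration performs on it.

A *vector program* starts with a vector $\alpha_0$, whose components we call *registers*. It then runs for $L$ stages. Each stage offers a finite set of *instructions*

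$$\alpha\mapsto c+\Pi\alpha,$$

where $\Pi$ is a stochastic matrix, not necessarily square. All entries of $\alpha_0$ and $c$ lie in $[-1,1]$. An instruction can thus copy, discard, and average registers, and add constants. Registers that we do not mention are copied.

The program has *width* at most $N$ if, after each stage, there are at most $N$ reachable vectors such that every reachable vector is dominated by one of them. Instructions preserve domination, so dominated vectors can be ignored in later stages. If the last stage leaves one register, its largest reachable value is the program's *value*.

**Lemma 2** *(Programs are POMDPs): A program with $L\ge2$ stages, width at most $N$, and value $v$ can be converted in polynomial time to a POMDP with one observation and the following properties.*

1. *It is $N$-simple at every horizon.*
2. *For $H=L+1$ and a designated $b_0$, $V_H(b_0)=\gamma^L/2+Gv$, where $\gamma$ and $G\ge1/(32L)$ depend only on $L$.*
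3. *The vector $\alpha_0$ appears only in rewards of the form $1/2+\alpha_0[i]/(2L)$. At most one reward is paid in any run.*

**Proof:** Put $\gamma=1-1/L$ and $\mu_t=\gamma^t/(2L)$. For $0\le t\le L$, layer $t$ has a state $(t,i)$ for each register present after stage $t$, and a state $(t,\text{win})$. There is also a sink.

Each instruction $(c,\Pi)$ of stage $t$ becomes an action with no reward. From $(t,i)$ it moves to $(t-1,i')$ with probability $\gamma\Pi[i,i']$. It moves to $(t-1,\text{win})$ with probability $1/(2L)+\mu_tc[i]$, which lies in $[0,1/L]$. From $(t,\text{win})$ it moves to $(t-1,\text{win})$. All remaining probability, including that of all other states, goes to the sink.

One more action, *collect*, pays $1/2+\mu_0\alpha_0[i]$ at $(0,i)$, pays 1 at $(0,\text{win})$, and pays 0 elsewhere. It always moves to the sink.

To earn anything, a policy must descend the layers in order and then collect. Suppose its instructions for stages $1,\dots,t$ produce $\alpha_t$. By induction its undiscounted payoff from $(t,i)$ is $1/2+\mu_t\alpha_t[i]$, because

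$$\gamma\left(\tfrac12+\mu_{t-1}(\Pi\alpha_{t-1})[i]\right)+\tfrac1{2L}+\mu_tc[i]=\tfrac12+\mu_t\alpha_t[i].$$

Its undiscounted payoff from $(t,\text{win})$ is 1.

The Q-function of a stage-$t$ action is therefore zero if the horizon is too short. Otherwise it is represented by the images of the $N$ dominating vectors of stage $t-1$. The Q-function of collect is linear. Finally, let $b_0$ be concentrated on the last register. Then $G=\gamma^L\mu_L\ge1/(32L)$. □

## 4 Locks

### 4.1 The assumption

For a dimension $n$, let $q$ be the least power of two that is at least $n^4$, and let $B=n^2$. For $x\in\mathbb Z_q$, write $|x|$ for its distance from zero.

A *learning with errors* (LWE) sample [Regev, 2009] is a pair $(v,\,v\cdot r+\nu)$. The secret $r\in\mathbb Z_q^n$ is uniform and common to all samples. The row $v\in\mathbb Z_q^n$ is uniform. The noise $\nu$ is a discrete Gaussian of width $n$, truncated to $[-B,B]$.

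We say LWE is *$f(n)$-hard* if no randomized algorithm running in time $f(n)$ distinguishes polynomially many samples from uniform pairs with advantage $1/f(n)$ for all large $n$. The best known classical attacks take time $2^{\Omega(n)}$. Our main conclusion needs only $2^{n^{0.51}}$-hardness.

### 4.2 Building a lock

We use the trapdoor of Micciancio and Peikert [2012]. Put $d=n\log q+4n$. A *lock* has three kinds of rows in $\mathbb Z_q^n$.

- There are $d$ uniform *base rows* $v_1,\dots,v_d$.
- For each coordinate $i\le n$ and exponent $0\le e<\log q$, choose a uniform $s^{i,e}\in\{0,1\}^d$. The *check row* $v^{i,e}$ is defined by

$$v^{i,e}+\sum_{l=1}^d s^{i,e}_l\,v_l=2^e u_i,\tag{1}$$

  where $u_i$ is the $i$th unit vector.
- There is one uniform *message row* for each bit of a message $z$.

Choose a uniform $r$. The lock consists of every row $v$, together with a number $y_v=v\cdot r+\nu_v$. For the row of message bit $z_l$, we add $(q/2)z_l$ to $y_v$.

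The *key* is the string of bits describing $r$ and all the $s^{i,e}$. Its length does not depend on the message. We take messages to be exactly as long as keys, so one lock can hold the key of another.

**Lemma 3** *(Locks hide their messages): An algorithm that distinguishes a lock on a known message from a uniform string with advantage $\zeta$ gives an LWE distinguisher with advantage at least $\zeta-2^{-n}$, for large $n$.*

**Proof:** Over the choice of base rows, $s\mapsto\sum_ls_lv_l$ is a universal hash family on $\{0,1\}^d$. This holds because the difference of two distinct inputs has an entry $\pm1$.

By the leftover hash lemma [Håstad *et al.*, 1999], each check row is within statistical distance $\sqrt{q^n/2^d}=2^{-2n}$ of uniform, jointly with the base rows. So all the rows together are within $2^{-n}$ of uniform. With uniform rows, a lock is a list of LWE samples with known shifts. □

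## 5 The amplifier

### 5.1 Basic approach

A string is *stored at scale $K$* if there is a register for each claim "bit $l$ equals $\beta$." The register holds 0 if the claim is true and $-K$ if it is false.

We construct a program that takes the key of a lock at scale $K$ and produces its message at scale $2K$. Its instructions depend only on the lock.

Averaging cannot magnify a signal, so the larger scale does not come from the key. It comes from the maximization, which in effect tries every value of $r$. The key keeps the width of that search small. It supplies a few vectors that dominate all the wrong guesses.

Fix $2\le k\le\sqrt n$, with $n$ large, and put $w=\lceil d/k\rceil$ and $P=K/w$. Divide the coordinates of $r$ evenly into $k$ *pieces* $r_{(1)},\dots,r_{(k)}$. Each piece has at most $w$ bits. We keep one register equal to zero throughout.

### 5.2 Tables

**Lemma 4** *(Tables): Suppose the key is stored at scale $K$, and let $f$ be a Boolean function of at most $w$ of its bits. One stage of width 1, with at most $2^w$ instructions, creates a register holding $-Pf(\text{key})$.*

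**Proof:** Use one instruction for each assignment $\sigma$ to those bits. It averages the registers for the claims made by $\sigma$ and subtracts $Pf(\sigma)$. The correct assignment gives $-Pf(\text{key})$. Any other gives at most $-K/w=-P$. □

We call such a register a *table*. All tables used below are computed in advance.

### 5.3 One round

Fix a claim $z_l=\beta$ about the message. It has a register $x$, equal to 0 if the claim is true and $-h$ if it is false. Here $h\in[0,2K]$ is a known number. A round will increase $h$ slightly.

Group the base rows into $k$ *blocks* of at most $w$ rows. Make each check row a block by itself. Do the same for the row of message bit $l$, after subtracting $(q/2)\beta$ from its number $y_v$. Let $D$ be the number of blocks.

For a block $\kappa$ and $\xi\in\mathbb Z_q^\kappa$, let $\mathbf{rej}(\kappa,\xi)$ be 1 if $|\xi_v-y_v|>B$ for some $v\in\kappa$, and 0 otherwise. At $\xi=(v\cdot r)_{v\in\kappa}$, no block rejects if the claim is true. If the claim is false, the message block rejects.

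For a guess $\sigma$ of piece $j$, padded with zeros to length $n$, let $C_\kappa(\sigma)=(v\cdot\sigma)_{v\in\kappa}$. Put

$$p=\frac1{12wD},\qquad \rho_j=\prod_{j'=1}^j(1-p^{j'}).$$

The round has $k+2$ stages. The *opening* stage creates work registers

$$W(\kappa,\xi):=x-P\,\mathbf{rej}(\kappa,\xi).$$

Next come steps $j=1,\dots,k$, each with the instructions in Table 1. The *closing* stage sets $x:=\frac1D\sum_\kappa W(\kappa,0)$ and discards the work registers.

| instruction at step $j$ | new value of $W(\kappa,\xi)$ |
|---|---|
| guess $\sigma$ | $(1-p^j)\,W(\kappa,\xi+C_\kappa(\sigma))-p^jP\,[\sigma\ne r_{(j)}]$ |
| skip | $x-p^jP$ |
| mask $(i,e,\theta)$ | $\rho_j\,(-h-P\,\mathbf{bad}(\kappa,\xi))$ |

Table 1: The instructions of a round. Square brackets denote an indicator.

To define the masks, fix $(i,e)$. The blocks *involved* are the $k$ base blocks and the block of $v^{i,e}$. For an involved block, let $s_\kappa$ list the coefficients of its rows in Equation 1.

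A mask specifies a number $\theta_\kappa\in\mathbb Z_q$ for each involved block. It is offered at step $j$ when coordinate $i$ belongs to one of the first $j$ pieces and

$$\Big|\sum_\kappa\theta_\kappa-\frac q2\Big|\le(d+1)B.\tag{2}$$

We set $\mathbf{bad}(\kappa,\xi)=1$ if $\kappa$ is involved and $|s_\kappa\cdot\xi-\theta_\kappa|>|\kappa|B$, and 0 otherwise.

These are legal instructions. Both $-P[\sigma\ne r_{(j)}]$ and $-P\,\mathbf{bad}(\kappa,\xi)$ depend on at most $w$ key bits, so they are tables. A guess averages a work register with a table. A mask averages a table with the zero register and adds $-\rho_jh$. Writing down the instructions requires no knowledge of the key.

### 5.4 Analysis of a round

**Lemma 5** *(Round): A round has width at most $2+(n\log q)\,q^{k+1}$ and ends with a single dominating vector. In that vector, $x=0$ if the claim is true and $x=-h-p^kP$ if it is false.*

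**Proof:** Until the closing stage, only the work registers change. They are always nonpositive. A skip or a mask overwrites them all. So a vector reachable after step $j$ arises from a skip, a mask, or the opening stage, followed only by guesses. We treat these cases in turn.

*After a skip.* All work registers are equal, and guesses keep them equal. The largest vector of this kind dominates the others.

*After a mask.* Apply a guess $\sigma$ at step $j+1$ to a mask of step $j$. The result is dominated by the mask of step $j+1$ with

$$\theta'_\kappa=\theta_\kappa-s_\kappa\cdot C_\kappa(\sigma).$$

By Equation 1, $\sum_\kappa s_\kappa\cdot C_\kappa(\sigma)=2^e\sigma_i$. This is zero, since coordinate $i$ lies in an earlier piece. Thus $\theta'$ satisfies Condition 2, and that mask is offered. By induction, every vector of this kind is dominated by a mask of the current step.

*Guesses only.* Let $r'$ be the sum of the padded guesses so far. The work registers satisfy

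$$W(\kappa,\xi)\le\rho_j\big(x-P\,\mathbf{rej}(\kappa,\xi+C_\kappa(r'))\big).\tag{3}$$

Equality holds when every guess is correct. Call that vector *honest*. Suppose instead that the guess at some step $j_0\le j$ was wrong.

If the claim is true, then $x=0$. After step $j_0$ every work register was at most $-p^{j_0}P$, which is what a skip gives. The vector is therefore dominated by one of the first kind.

If the claim is false, then $x=-h$. Choose a guessed coordinate $i$ with $r'_i\ne r_i$. Since $q$ is a power of two, some $e$ has $2^e(r_i-r'_i)=q/2$. Put $\theta_\kappa=s_\kappa\cdot(y_\kappa-C_\kappa(r'))$. Equation 1 gives

$$\sum_\kappa\theta_\kappa=2^e(r_i-r'_i)+\sum_\kappa s_\kappa\cdot\nu_\kappa,$$

so Condition 2 holds. If an involved block $\kappa$ does not reject $\xi+C_\kappa(r')$, then $|s_\kappa\cdot\xi-\theta_\kappa|\le|\kappa|B$. Hence $\mathbf{bad}(\kappa,\xi)\le\mathbf{rej}(\kappa,\xi+C_\kappa(r'))$. By Inequality 3, this mask dominates the vector.

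In all cases, then, it is enough to keep the honest vector, one constant vector, and the masks. This bounds the width.

After the closing stage the vectors differ only in $x$, so one dominates. If the claim is true, the honest vector gives $x=0$, and nothing is larger.

Suppose the claim is false. A skip at step $k$ gives exactly $-h-p^kP$. We check that nothing gives more, using $h+P\le3wP$. A skip at step $j<k$, followed by guesses, gives at most

$$(1-2p^{j+1})(-h-p^jP)\le-h-p^jP+6wp^{j+1}P\le-h-\tfrac12p^jP\le-h-p^kP.$$

The honest vector is rejected by the message block. Every mask has $\mathbf{bad}(\kappa,0)=1$ for some $\kappa$. Otherwise $|\sum_\kappa\theta_\kappa|\le(d+1)B$, which contradicts Condition 2 because $q>4(d+1)B$. Since $\rho_k\ge1-2p$, the honest vector and the masks each give at most

$$\rho_k\left(-h-\frac PD\right)\le-h-\frac PD+6wpP=-h-\frac P{2D}\le-h-p^kP.\quad\square$$

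### 5.5 Doubling the scale

**Lemma 6** *(Amplifier): From a lock and a number $K\le1/2$, one can construct a program that turns the key at scale $K$ into the message at scale $2K$. It has width $N=n^{O(k)}$ and ends with a single dominating vector. Its numbers of stages, registers, and instructions are $n^{O(k+w)}$.*

**Proof:** First compute the $n^{O(w)}$ tables. For each claim about the message, start with $x=0$ and $h=0$. Run

$$\frac{2K}{p^kP}=2w(12wD)^k=n^{O(k)}$$

rounds, increasing $h$ by $p^kP$ each time. By Lemma 5, the register ends at 0 or $-2K$, as required. Each round has $n^{O(w)}$ work registers and $n^{O(k+w)}$ instructions. Finally, discard the key and the tables. □

## 6 The lower bound

We now place many amplifiers in series, so that the first key can be stored far below the rounding threshold.

**Theorem 2** *(Too few bits): Fix $0<\eta<1$. Consider $\ell$-bit planning with $\ell\ge H^{1-\eta}$, $\epsilon=1/(100H)$, and $N\le H$. Restrict it to models of size polynomial in $H$ that have one observation and exactly specified transition probabilities.*

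1. *If LWE is $2^{n^c}$-hard for some $c>1/2$, the problem has no randomized polynomial-time algorithm.*
2. *If LWE is $2^{cn}$-hard for some $c>0$, it has no randomized algorithm with running time $H^{o(\log H/(\log\log H)^4)}$. It also has no polynomial-time algorithm when $N$ is restricted to $2^{O((\log\log H)^4)}$.*

**Proof:** Pad the amplifier with copying stages until it has $\tau=n^{\Theta(k+w)}$ stages, with $\tau\ge N$. Put $\ell=\tau^{\lceil2/\eta\rceil}$.

Choose a uniform bit $\beta$ and $\ell$ independent keys. For $j<\ell$, lock $j$ uses key $j$ and has key $j+1$ as its message. Lock $\ell$ uses key $\ell$ and has the message $(\beta,0,\dots,0)$.

Start with key 1 at scale $2^{-\ell}$, and run the $\ell$ amplifiers in order. By Lemma 6, the last message appears at scale 1. A final stage keeps only the register for the claim $\beta=1$. This program has width $N$ and value $\beta-1$. It has $L=\ell\tau+1$ stages.

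Let $\mathcal M$ be the POMDP of Lemma 2, with $H=L+1$. It is $N$-simple, its size is polynomial in $H$, and $\ell\ge H^{1-\eta}$. Its values for $\beta=0$ and $\beta=1$ are known numbers that differ by at least $1/(32L)$.

Let $\tilde{\mathcal M}$ be the POMDP obtained by replacing the initial vector with zero. Its rewards differ from those of $\mathcal M$ by at most $2^{-\ell}/(2L)$. In fact, it is exactly $\mathcal M$ with rewards rounded to $\ell$ bits. Its value is within $2^{-\ell}$ of that of $\mathcal M$, so an estimate to within $\epsilon$ determines $\beta$.

The model $\tilde{\mathcal M}$ can be constructed from the locks alone, in time polynomial in $H$. A planning algorithm therefore predicts $\beta$ from the locks with probability at least $2/3$. We stop the algorithm at its time bound, so it can also be run on inputs that violate the promise.

Now replace locks $1,2,\dots,\ell$ by uniform strings, one at a time and in that order. At the end, $\beta$ can be predicted only with probability $1/2$. A uniformly chosen replacement thus lowers the success probability by at least $1/(6\ell)$ on average.

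When lock $j$ is replaced, its key occurs nowhere else, since the earlier locks are already uniform. A distinguisher for lock $j$ can therefore choose its message and generate all the other locks. By Lemma 3, we obtain an LWE distinguisher with advantage at least $1/(6\ell)-2^{-n}$. Its running time is that of the planner plus a polynomial in $H$.

It remains to choose $k$. With $k=\lfloor\sqrt n\rfloor$, we have

$$\log H=\Theta(\sqrt n\log^2n).$$

Polynomial time is then $2^{o(n^c)}$ for every $c>1/2$, which proves part 1. The first running time in part 2 is $2^{o(n)}$, which rules it out as well.

With $k=\lceil\log^3n\rceil$, we have $\log H=\Theta(n/\log n)$, so polynomial time is again $2^{o(n)}$. Here $N=2^{O(\log^4n)}=2^{O((\log\log H)^4)}$. □

### 6.1 Consequences

**Pruning.** Every Q-function of $\tilde{\mathcal M}$, at every horizon and on the whole belief simplex, is within $2^{-H^{1-\eta}}$ of a maximum of $N$ linear functions. Under the assumption of part 1, no solver runs in time polynomial in the size of such approximations, even if its answer need only be accurate to $1/(100H)$. This includes tolerance-based pruning and point-based methods.

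**Policies.** Finding a policy within $\epsilon$ of optimal is at least as hard as estimating the value. With one observation, a policy is a sequence of actions, and its value can be computed exactly.

**Learning.** Suppose an agent knows the transitions of an $N$-simple POMDP and can sample a 0/1 reward with mean $R[s,a]$ for any $s$ and $a$. Polynomially many samples determine a near-optimal policy. Given the true rewards, the witness algorithm finds an optimal policy in polynomial time.

Under the same assumption, however, no polynomial-time agent finds a near-optimal policy from the samples. Polynomially many samples from $\mathcal M$ and $\tilde{\mathcal M}$ have statistical distance at most $\mathrm{poly}(H)\,2^{-\ell}$. We could therefore run such an agent on $\tilde{\mathcal M}$ and recover $\beta$.

## 7 Odds and ends

### 7.1 Comparison to earlier work

Littman *et al.* [1995] showed that an exact update cannot run in time polynomial in its input and the size of $V_t$ unless RP = NP. Their examples have large Q-functions. Hsu *et al.* [2007] showed that planning remains NP-hard when the beliefs reached by an optimal policy have a small cover. That condition places no restriction on the value function elsewhere. Theorem 2 applies when all the Q-functions are nearly simple everywhere, although the exact form of this condition puts the problem in polynomial time.

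Other tractability results place conditions on the model, such as low rank [Even-Dar *et al.*, 2005] or informative observations [Golowich *et al.*, 2023]. Golowich *et al.* [2024] use cryptography to separate exploration from prediction. Our examples involve no exploration, since the model is given.

Several ingredients are borrowed. Theorem 1 combines the known methods credited in Section 2. The lock is a standard lattice trapdoor. The use of a cryptographic secret as a short proof that is hard to find goes back to Krajíček and Pudlák [1998], and the masks are proofs of this kind. The new ingredient is the amplifier. It makes such proofs into actual policies and arranges for each secret to release the next at a larger scale.

### 7.2 The weak stopping test

Littman [1994] also describes a cheap stopping test. For the minimal sets of vectors $X$ and $Y$ representing successive value functions, it computes

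$$\max_{\alpha\in X}\,\min_{\alpha'\in Y}\,\max_s\,(\alpha[s]-\alpha'[s])$$

in both directions and stops when both results are at most $\epsilon$. This test is also sensitive to exponentially small differences.

**Theorem 3** *(Weak test): Fix rational numbers $0<\gamma<1$ and $0<\epsilon<1/2$. It is undecidable whether exact value iteration with this test halts, even with one observation and rewards in $[-1,1]$.*

**Proof:** It is undecidable whether a rational probabilistic automaton accepts some word with probability greater than $1/2$ [Paz, 1971]. Add an identity letter, so that such a word, if one exists, exists at every larger length. Add a fresh start state $s_0$, and record in each state the parity of the number of letters read.

Put $c=\epsilon/4$. Let $\phi(s_0)=0$ and let $\phi=c$ on odd states. On even states, let $\phi=c/2$ if accepting and $-c/2$ otherwise. Make each letter $a$ an action with reward

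$$R[s,a]=\gamma\sum_{s'}T[s,a,s']\phi(s')-\phi(s).$$

A word of length $t$ then earns $\gamma^tE\{\phi(s_t)\}-\phi(s)$ from $s$.

Add two states $s_1^*,s_2^*$ and a sink with no reward. From these two states, letters pay 0 and lead to the sink. Add actions $a_1,a_2,a_3$, which pay $(1,0)$, $(0,1)$, and $(1/2,1/2)$ there. The first two then lead to the sink, and $a_3$ leads to $s_0$. In automaton states all three pay $-1$ and lead to the sink, which is always worse than continuing with letters.

The vector for $a_3$ is needed in $V_t$ exactly when $V_{t-1}(s_0)>0$. Otherwise the average of the vectors for $a_1$ and $a_2$ dominates it. So it is needed at every even $t\ge2$. It is needed at an odd $t\ge3$ exactly when some word of length $t-1$ is accepted with probability greater than $1/2$.

The test fails at $t=1$. Later, if this vector is in just one of two successive sets, the test gives at least $1/2$. If it is in both, the test gives at most $2c$. The iteration therefore halts exactly when such a word exists. □

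## 8 Contributions

This paper determined the precision required for output-sensitive POMDP planning, up to an arbitrarily small loss in the exponent. With a fixed number of observations, $O(H+\log(|\mathcal S|/\epsilon))$ bits preserve the witness algorithm's polynomial running time. Under a lattice assumption, no algorithm achieves polynomial time with $H^{1-\eta}$ bits. Exactly simple Q-functions make planning easy, but Q-functions that are simple up to exponentially small error do not.

The lower bound has limits. It is conditional, and it uses a discount factor of about $1-1/H$. It excludes polynomial time but not every quasi-polynomial running time. Whether approximately simple Q-functions permit quasi-polynomial planning remains open.

## References

[Blumer *et al.*, 1989] Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM* 36(4).

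[Cassandra *et al.*, 1997] Cassandra, A.; Littman, M. L.; and Zhang, N. L. 1997. Incremental pruning: A simple, fast, exact method for partially observable Markov decision processes. In *Proceedings of UAI*.

[Clarkson, 1993] Clarkson, K. L. 1993. Algorithms for polytope covering and approximation. In *Proceedings of WADS*.

[Even-Dar *et al.*, 2005] Even-Dar, E.; Kakade, S. M.; and Mansour, Y. 2005. Planning in POMDPs using multiplicity automata. In *Proceedings of UAI*.

[Golowich *et al.*, 2023] Golowich, N.; Moitra, A.; and Rohatgi, D. 2023. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735; see also *Proceedings of STOC*.

[Golowich *et al.*, 2024] Golowich, N.; Moitra, A.; and Rohatgi, D. 2024. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774.

[Håstad *et al.*, 1999] Håstad, J.; Impagliazzo, R.; Levin, L. A.; and Luby, M. 1999. A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28(4).

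[Hsu *et al.*, 2007] Hsu, D.; Lee, W. S.; and Rong, N. 2007. What makes some POMDP problems easy to approximate? In *Advances in Neural Information Processing Systems*.

[Krajíček and Pudlák, 1998] Krajíček, J. and Pudlák, P. 1998. Some consequences of cryptographical conjectures for $S^1_2$ and EF. *Information and Computation* 140(1).

[Littman, 1994] Littman, M. L. 1994. The witness algorithm: Solving partially observable Markov decision processes. Technical Report CS-94-40, Brown University.

[Littman *et al.*, 1995] Littman, M. L.; Cassandra, A. R.; and Kaelbling, L. P. 1995. Efficient dynamic-programming updates in partially observable Markov decision processes. Technical Report CS-95-19, Brown University.

[Micciancio and Peikert, 2012] Micciancio, D. and Peikert, C. 2012. Trapdoors for lattices: Simpler, tighter, faster, smaller. In *Proceedings of EUROCRYPT*.

[Papadimitriou and Tsitsiklis, 1987] Papadimitriou, C. H. and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12(3).

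[Paz, 1971] Paz, A. 1971. *Introduction to Probabilistic Automata*. Academic Press.

[Regev, 2009] Regev, O. 2009. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* 56(6).
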